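# The Cost of Unit-Free Smoothing Under Visual Error Criteria

Claude

*Autonomous unpublished manuscript*

The visual error criteria of Marron and Tsybakov depend on the units of the axes. We ask how nearly one estimate can be optimal in many systems of units at once. The setting is Gaussian regression on a regular dyadic grid, with known variance and an arbitrary continuous regression function. Error is measured by $\mathrm{VE}_p(\hat f\to f)$, in units whose natural smoothing window lies between one grid cell and the whole domain. For every family of such units we give lower and upper bounds on the minimax cost that agree up to logarithmic factors. For surfaces, the cost of serving all these units is polylogarithmic when $p\le3$, and is an explicit power of the sample size when $p>3$. For curves, one estimate serves all of them within a constant factor, for every finite $p$.

KEY WORDS: Adaptive estimation; Aspect ratio; Minimax lower bound; Nonparametric regression.

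## 1. INTRODUCTION

Marron and Tsybakov (1995) proposed judging a curve estimate by distances in the plane of the plot. To imitate an experienced data analyst they recommended $\mathrm{VE}_2(\hat f\to f)$, the root mean square distance from points of the estimate to the true graph. They observed that the criterion is sensitive to the units of the axes, and suggested a rescaling based on the range of the true curve. They also regarded the extension to higher dimensions as routine.

The dependence on units is a statistical problem in its own right. The true range is unknown, and an estimate may be replotted at any aspect ratio after it has been computed. For a surface, the covariates may have no common unit at all. Each choice of units calls for a different amount of smoothing. Must the estimate be recomputed for each choice?

We define the cost of a family of units as the smallest factor by which a single estimate must exceed the benchmark visual error, in the worst member of the family. For the family of all admissible units, with $n$ observations on a grid in dimension $d$, we show that the cost is $n^\gamma$ up to logarithmic factors. Table 1 gives some values of $\gamma$.

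*Table 1. Exponent $\gamma$ in the Cost of Serving All Admissible Units Under $\mathrm{VE}_p(\hat f\to f)$*

| | $1\le p\le3$ | $p=4$ | $p=6$ | $p=\infty$ |
|---|---|---|---|---|
| $d=1$ | 0 | 0 | 0 | 0 |
| $d=2$ | 0 | 1/32 | 1/16 | 1/8 |
| $d=3$ | 0 | 1/48 | 1/24 | 1/12 |
| $d=4$ | 0 | 1/64 | 1/32 | 1/12 |

Thus surfaces behave differently from curves. Marron and Tsybakov preferred $\mathrm{VE}_2$ to $\mathrm{VE}_\infty$ on the evidence of examples, and the table supplies a mathematical reason for that preference.

Section 2 defines the model and the cost. Section 3 explains how two systems of units can make incompatible demands. Section 4 states the bounds for an arbitrary family, and shows that for curves and finite $p$ the logarithms can be removed. The main proofs are in the Appendix.

Visual criteria have been applied to bandwidth selection by Marron (1998) and to hazard rates by Gefeller and Hjort (1997). Related Hausdorff distances were studied by Cuevas and Fraiman (1998) and Cholaquidis, Cuevas, and Fraiman (2017). We know of no earlier bounds on the cost of changing units.

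The closest methods come from adaptive estimation. For curves, comparing confidence intervals over nested windows (Goldenshluger and Nemirovski 1997; Lepski, Mammen, and Spokoiny 1997) leads to our Theorem 2 with an extra logarithmic factor. Chatterjee (2024) obtained related one-sided bounds from nested averages. Pooling neighboring coefficients is known to remove logarithms under vertical loss (Cai 1999). For surfaces, Kerkyacharian, Lepski, and Picard (2001) adapted to anisotropic smoothness within logarithmic factors, again under vertical loss. Our lower bound shows that the visual analog of this fails for large $p$.

Two tools are borrowed from Lepski, Nemirovski, and Spokoiny (1999): priors with matching moments, and unbiased estimation of band-limited functions of a Gaussian mean. Juditsky and Nemirovski (2002) used the first of these for testing positivity, which is close to its role here.

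## 2. VISUAL ERROR IN ARBITRARY UNITS

Let $n=g^d$, where $g\ge2$ is a power of two, and put $L=\log_2n$. Divide $[0,1]^d$ into $n$ equal cubes with centers $x_i$. We observe
$$Y_i=f(x_i)+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $\xi_i$ are independent $N(0,1)$ and $\sigma>0$ is known. The only assumption on $f$ is continuity. Estimates may be randomized.

Suppose that the $k$th horizontal axis is stretched by $\lambda_k$ and the vertical axis by $\kappa$. Then $\mathrm{VE}_p(\hat f\to f)$ is the $L^p[0,1]^d$ norm of
$$x\mapsto\inf_{x'\in[0,1]^d}\Big\{\sum_k\lambda_k^2(x_k-x'_k)^2+\kappa^2\big(\hat f(x)-f(x')\big)^2\Big\}^{1/2}.$$
Define
$$\varepsilon=\Big(\frac{\sigma^2\kappa^2\lambda_1\cdots\lambda_d}{n}\Big)^{1/(d+2)},\qquad h_k=\frac{\varepsilon}{\lambda_k},\qquad |h|=\prod_kh_k,\qquad r_h=\frac{\sigma}{\sqrt{n|h|}}.$$
Then $r_h=\varepsilon/\kappa$. So a bin with sides $h_k$ appears in the plot as a cube of side $\varepsilon$, and the standard error of its average also appears as $\varepsilon$. It follows that $\mathrm{VE}_p(\hat f\to f)=\varepsilon\|D_h\|_p$, where
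$$D_h(x)=\inf_{x'\in[0,1]^d}\Big\{\sum_k\Big(\frac{x_k-x'_k}{h_k}\Big)^2+\Big(\frac{\hat f(x)-f(x')}{r_h}\Big)^2\Big\}^{1/2}.$$

The relative error depends on the units only through $h$, which we call the *view*. Every positive vector $h$ is the view of some system of units. A view is *admissible* if $1/g\le h_k\le1$ for all $k$. The *cost* of a nonempty family $\mathcal H$ of admissible views is
$$R_p(\mathcal H)=\inf_{\hat f}\ \sup_{h\in\mathcal H}\ \sup_f\ E\|D_h\|_p.$$

Throughout, $c$ and $C$ are positive constants depending only on $d$ and on any subscripts shown. The following elementary fact shows that $\varepsilon$ is the right benchmark.

*Proposition 1.* For each admissible $h$, we have $c\le R_p(\{h\})\le C_p$ if $1\le p<\infty$, and $c\le R_\infty(\{h\})\le C\sqrt L$.

## 3. TWO VIEWS IN CONFLICT

The reasoning in this section is informal, and serves to motivate definition (2).

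A relative error of order at most $t$ means that $\hat f(x)$ is within about $tr_h$ of a value taken by $f$ in a box around $x$. The sides of this box are
$$h(t)=\big(\min(th_1,1),\dots,\min(th_d,1)\big).$$
For curves, the boxes of two views are nested. For surfaces they can cross, like the rows and columns of a table.

Take two views $h,h'$ and $t\ge1$. The height $a=t\max(r_h,r_{h'})$ has relative size at least $t$ in both views. Its squared signal-to-noise ratio in the smaller of the two boxes, and in their overlap, is
$$S=\frac{t^2\min(|h(t)|,|h'(t)|)}{\min(|h|,|h'|)},\qquad S_\cap=\frac{t^2\,|h(t)\wedge h'(t)|}{\min(|h|,|h'|)},\tag{1}$$
respectively. Here $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.

Picture a plateau of height $a$ in which a few rows have been dug out to height zero or below. In the first view, the estimate must descend into these trenches. But if a column bridges the trenches at height $a$, then in the second view the estimate must stay on the bridge.

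When $S_\cap\le1$, the trenches can occupy a proportion $1/S$ of each column before a single bridge becomes detectable. Pooling along the rows might still show that bridges are present. We prevent this by varying the depth of the trenches from column to column. An error of size nearly $t$ on a set of measure nearly $1/S$ is then unavoidable in one of the views. This suggests the index
$$\Psi_p(\mathcal H)=\sup\big\{tS^{-1/p}:\ h,h'\in\mathcal H,\ t\ge1,\ S_\cap\le1\big\}.\tag{2}$$
Taking $t=1$ shows that $\Psi_p\ge1$.

## 4. MATHEMATICAL ANALYSIS

The main result is that the index determines the cost, up to logarithmic factors.

*Theorem 1.* In the model of Section 2, for every nonempty family $\mathcal H$ of admissible views and every $1\le p\le\infty$,
$$c\,L^{-5/2}\,\Psi_p(\mathcal H)\ \le\ R_p(\mathcal H)\ \le\ C\,L^{3/2+(2d+2)/p}\,\Psi_p(\mathcal H).\tag{3}$$
The lower bound needs only two views from $\mathcal H$, and functions with $|f|\le\sigma$. The upper bound is attained by an estimate that does not depend on $p$, and it holds even for $E\|\sup_{h\in\mathcal H}D_h\|_p$.

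The index can be evaluated exactly in the two cases of most interest.

*Corollary 1.* If $\mathcal H$ consists of all admissible views, then (3) holds with $\Psi_p=n^\gamma$, where
$$\gamma=\max_{j=0,\dots,\lfloor d/2\rfloor}\ \frac{j}{2d(j+1)}\Big(1-\frac{j+2}{p}\Big).$$
In particular, $\gamma>0$ if and only if $d\ge2$ and $p>3$.

*Proof.* Count the coordinates with $h_k(t)<h'_k(t)$ and those with $h'_k(t)<h_k(t)$. Let $j\le d/2$ be the smaller count. Each box has at least $j$ sides shorter than 1, so $S\ge t^{j+2}$. Such sides are at least $t/g$, so $S/S_\cap\le(g/t)^j$. Hence $S_\cap\le1$ forces $t\le g^{j/(2j+2)}$, while $tS^{-1/p}\le t^{1-(j+2)/p}$. This gives $\Psi_p\le n^\gamma$.

For the converse, let $h$ equal $1/g$ in $j$ coordinates and $h'$ equal $1/g$ in $j$ others, with all remaining coordinates equal to 1. At $t=g^{j/(2j+2)}$ we have $S_\cap=1$ and $S=t^{j+2}$. ∎

The extreme views in this proof have bins that span the domain in some directions. For small bins the critical value of $p$ moves from 3 to $d+2$. The quantity
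$$\mu=\sup_{h,h'\in\mathcal H}\frac{\min(|h|,|h'|)}{|h\wedge h'|}$$
measures how far the bins are from being nested.

*Corollary 2.* If the views in $\mathcal H$ are admissible and all their coordinates are at most $\mu^{-1/(d+2)}$, then (3) holds with
$$\Psi_p=\mu^{\left(\frac1{d+2}-\frac1p\right)_+}.$$

*Proof.* For $t\le\mu^{1/(d+2)}$ no side is truncated, so $S=t^{d+2}$ and $S_\cap=t^{d+2}|h\wedge h'|/\min(|h|,|h'|)$. Since $S_\cap$ increases strictly with $t$, larger values of $t$ do not enter (2). Now maximize $t^{1-(d+2)/p}$. ∎

For curves and finite $p$ we determine the exact order of the cost.

*Theorem 2.* In the model of Section 2, let $d=1$. There is a nonrandomized estimate, depending only on the data and $\sigma$, such that
$$E\|D_h\|_p^p\le C_p$$
for all continuous $f$, all $1/n\le h\le1$, and all $1\le p<\infty$.

The bound is uniform, so the view may depend on $f$. In particular it covers the rescaling of Marron and Tsybakov, $\lambda_1=1$ and $\kappa=1/(\max f-\min f)$, whenever that view is admissible. The estimate then has visual error of order at most $(\sigma^2\kappa^2/n)^{1/3}$, although it does not use $\kappa$.

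## 5. CONCLUSION

For Gaussian regression on a grid and admissible views, the findings are as follows.

1. A curve estimate can be minimax rate optimal for $\mathrm{VE}_p(\hat f\to f)$ in all units and for all finite $p$ simultaneously.
2. A surface estimate can come within logarithmic factors of this for $p\le3$, which includes the recommended $\mathrm{VE}_2$. For $p>3$, two systems of units already force the loss of a power of $n$.

We have not determined the correct powers of the logarithm in Theorem 1. In particular, we do not know whether the cost for surfaces is bounded when $p=2$. The upper bounds concern only the direction $\hat f\to f$, and the constants have not been tuned for practical use.

## APPENDIX: PROOFS

### A.1 Preliminaries and Proof of Proposition 1

We first note that for $h,h'\in\mathcal H$, $t\ge1$, and $K\ge1$,
$$S_\cap\le K\quad\text{implies}\quad tS^{-1/p}\le\sqrt K\,\Psi_p(\mathcal H).\tag{A.1}$$
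If $t\le\sqrt K$, this holds because $S\ge1$ and $\Psi_p\ge1$. Otherwise, use $t/\sqrt K$ in (2), noting that $S$ and $S_\cap/t^2$ are nondecreasing in $t$.

Round each coordinate of each view down to a power of two. This changes $D_h$, $S$, and $S_\cap$ by factors bounded in terms of $d$. By (A.1) the same is true of $\Psi_p$. So we assume from now on that all views are dyadic, and then $\mathcal H$ has at most $CL^d$ members. We also take $t\in\{1,2,4,\dots\}$.

The boxes of shape $h(t)$ form a regular partition of $[0,1]^d$. Let $B_{h,t}(x)$ be the box containing $x$, so that $B_{h,t}(x)$ increases with $t$. Maxima and minima of $f$ are taken over closed boxes. By the intermediate value theorem,
$$\min_{B_{h,t}(x)}f-zr_h\le\hat f(x)\le\max_{B_{h,t}(x)}f+zr_h\quad\text{implies}\quad D_h(x)\le\sqrt d\,t+z\tag{A.2}$$
for $z\ge0$.

For lower bounds we start from a function $F$ that is constant on each grid cube. We let $f(x)$ be the average of $F$ over the points of $[0,1]^d$ within sup-distance $1/(8g)$ of $x$. Then $f$ is continuous and agrees with $F$ at the design points.

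The *core* of a box is the concentric box with sides half as long. If $x$ is in the core of $B_{h,t}(x)$ and $F\le y$ on that box, then for $v>0$,
$$\hat f(x)\ge y+v\quad\text{implies}\quad D_h(x)\ge\min(t/8,\ v/r_h).\tag{A.3}$$
Indeed, suppose that $|x'_k-x_k|\le th_k/8$ for all $k$. In each coordinate the box either spans $[0,1]$ or has side $th_k\ge1/g$. So the averaging window of $x'$ lies in the box, and $f(x')\le y$. The mirror image of (A.3), for $F\ge y$, holds as well.

Finally, let $G\ge0$ be a random function and $A$ a fixed set of positive measure. If $P\{G(x)\ge v\}\ge\pi$ for all $x\in A$, then Hölder's inequality gives
$$E\|G\|_p\ge|A|^{1/p-1}E\int_AG\ge v\pi|A|^{1/p}.\tag{A.4}$$

*Proof of Proposition 1.* Let $\hat f$ be the average of the data in each bin of shape $h$. By (A.2), $D_h\le\sqrt d+|\zeta_B|$ on the bin $B$, where $\zeta_B$ is standard normal. This gives both upper bounds.

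For the lower bound, let $F$ equal $0$ or $r_h$ on each bin, independently and with equal probabilities. Deciding the value on one bin is a test of $N(0,1)$ against $N(1,1)$, which errs with probability at least $1/4$. So by (A.3), $P\{D_h(x)\ge1/8\}\ge1/4$ on the cores. These have total measure $2^{-d}$, and (A.4) applies. ∎

*Tables.* Given $(h,h',t)$, call the boxes of shape $h(t)\vee h'(t)$ *tables*. Within a table, call the boxes of shape $h(t)$ *rows*, those of shape $h'(t)$ *columns*, and those of shape $h(t)\wedge h'(t)$ *cells*. In each coordinate, either the rows or the columns span the table. Hence each row meets each column in exactly one cell.

Let a table have $M$ rows and $N$ columns, with $n_c$ design points in each cell. With $a=t\max(r_h,r_{h'})$, definition (1) becomes
$$S_\cap=n_ca^2/\sigma^2,\qquad S=\min(M,N)\,S_\cap.\tag{A.5}$$

### A.2 Proof of the Lower Bound in Theorem 1

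Choose $(h,h',t)$, with $t$ a power of two, such that $S_\cap\le1$ and $tS^{-1/p}\ge\Psi_p/4$. By symmetry we may assume that $M\le N$. Put $k=\lfloor1/S_\cap\rfloor$. By (A.5) and $S\ge1$, we have $1\le k\le M$ and $k/M\ge1/(2S)$.

Consider the points that lie in the core of their row and also in the core of their column. In each coordinate this condition retains at least a quarter of the side of the table. So these points form a proportion at least $4^{-d}$ of the table. In each table, mark the $k$ rows containing the greatest measure of such points. Let $A$ be the set of such points in marked rows. Then
$$|A|\ge4^{-d}/(2S).$$

*The prior.* Let $U+L$ be binomial with parameters $2L$ and $1/2$. Let $\nu_0$ and $\nu_1$ be the laws of $1-U^2$ given that $U$ is odd and even, respectively. Both are supported on $[-L^2,1]$, and
$$\nu_0\big((-\infty,0]\big)=1,\qquad\nu_1(\{1\})=2\binom{2L}{L}4^{-L}\ge L^{-1/2}.$$
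A finite difference of order $2L$ annihilates polynomials of lower degree. Hence $E[(-1)^U(1-U^2)^i]=0$ for $0\le i<L$, so $\nu_0$ and $\nu_1$ have the same moments of orders below $L$.

Put $\rho=1/(8L^2)$. Independently in each table, draw $\omega$ uniformly from $\{0,1\}$, and then draw $\eta_1,\dots,\eta_N$ independently from $\nu_\omega$. Set
$$F=\begin{cases}\rho a\,\eta_j&\text{where column } j\text{ meets a marked row},\\ \rho a&\text{on unmarked rows}.\end{cases}$$
Since $S_\cap\le1$ implies $a\le\sigma$, the resulting $f$ satisfies $|f|\le\sigma$.

*The testing bound.* Fix $x\in A$, lying in column $j$ of its table. Data from other tables are independent of this table. Within it, the standardized averages over the marked cells of each column are sufficient. Given the $\eta_i$, they are independent $N(\beta\eta_i,1)$, where $\beta=\rho\sqrt{kS_\cap}\le\rho$. Thus $|\beta\eta_i|\le1/8$.

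Let $\phi$ be the standard normal density. Its derivatives satisfy $\|\phi^{(L)}\|_1\le\sqrt{L!}$, by the Cauchy–Schwarz inequality applied to the Hermite polynomial. For $|v|\le1/8$, Taylor's formula therefore gives
$$\Big\|\phi(\cdot-v)-\sum_{i<L}\frac{(-v)^i}{i!}\phi^{(i)}\Big\|_1\le8^{-L}.$$
Because the moments match, the laws of a column average under $\nu_0$ and $\nu_1$ are within $8^{-L}$ in total variation. Also, $N(\beta,1)$ is within $1/8$ of the law under $\nu_0$, since $|\beta(1-\eta_j)|\le1/8$.

It follows that the laws of the data given $\{\omega=0\}$ and given $\{\omega=1,\eta_j=1\}$ are within $n8^{-L}+1/8<1/2$ in total variation. For the event $\mathcal E=\{\hat f(x)>\rho a/2\}$ we obtain
$$P(\mathcal E\mid\omega=0)+P(\mathcal E^c\mid\omega=1,\eta_j=1)\ge1/2.\tag{A.6}$$

*The visual error.* If $\omega=0$, then $F\le0$ on the row of $x$. On $\mathcal E$, (A.3) then gives $D_h(x)\ge\rho t/2$. If $\eta_j=1$, then $F=\rho a$ on the whole column of $x$. On $\mathcal E^c$, the mirror image of (A.3) gives $D_{h'}(x)\ge\rho t/2$.

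Both conditioning events in (A.6) have probability at least $1/(2\sqrt L)$. Hence
$$P\{D_h(x)+D_{h'}(x)\ge\rho t/2\}\ge\frac1{4\sqrt L},\qquad x\in A.$$
By (A.4), averaging over the prior,
$$E\|D_h\|_p+E\|D_{h'}\|_p\ge cL^{-5/2}\,tS^{-1/p}.$$
This proves the lower bound. ∎

### A.3 Proof of the Upper Bound in Theorem 1

The key step is a lower confidence bound for each row maximum of a matrix that seldom falls much below a column minimum. Put $b=3\sqrt L$.

*Lemma 1.* Let $\theta$ be an $M\times N$ matrix, where $N$ is a power of two and $MN\le n$. Let $m_j=\min_i\theta_{ij}$. Let $Z'$ and $Z''$ be independent matrices with independent $N(\theta_{ij},\tau^2)$ entries, with $\tau$ known. There are statistics $u_1,\dots,u_M$ such that, with probability at least $1-7MNn^{-6}$,

(a) $u_i\le\max_j\theta_{ij}$ for all $i$;

(b) $m_j-u_i\le2b\tau$ for all $i,j$;

(c) $\displaystyle\frac1{MN}\sum_{i,j}(m_j-u_i)_+^2\le\frac{CL^2\tau^2}{\min(M,N)}$.

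The lemma is proved in Section A.5.

*The estimate.* We use the standard device of adding and subtracting independent $N(0,\sigma^2)$ noise. This produces two independent samples with noise variance $2\sigma^2$. Let $t^*$ be the least power of two with $t^*\ge b\sqrt{8n}$.

For every $(h,h',t)$ with $h,h'\in\mathcal H$ and $t\le t^*$, apply Lemma 1 in every table to the cell averages of the two samples. Here $\theta_{ij}$ is the average of $f$ over the design points of a cell. By (A.5),
$$\tau^2=2a^2/S_\cap.\tag{A.7}$$
This attaches a statistic to each box of shape $h(t)$, one for each $h'$.

Let $u_{h,t}(x)$ be the largest of the following numbers:

- the average of the $Y_i$ over $B_{h,1}(x)$;
- the statistics attached to $B_{h,s}(x)$ by the triples $(h,h',s)$, for all $h'\in\mathcal H$ and $s\le t$.

Define $l_{h,t}(x)$ by applying the same construction to the negated samples and changing the sign. The intervals
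$$I_{h,t}(x)=\big[\,l_{h,t}(x)-tr_h,\ u_{h,t}(x)+tr_h\,\big]$$
increase with $t$, and each contains an average of the $Y_i$.

List the pairs $(h,t)$ in order of increasing $t$, breaking ties arbitrarily. Starting from the overall mean of the data, project successively onto the intervals $I_{h,t}(x)$. The final value is $\hat f(x)$.

*The exceptional event.* Let $\Omega$ be the event that all applications of Lemma 1 succeed, and that every average over a bin of shape $h\in\mathcal H$ is within $br_h$ of its expectation. There are at most $CL^{2d+1}$ triples, each with at most $n$ cells in total. So $P(\Omega^c)\le Cn^{-4}$.

The projections never leave $[\min Y_i,\max Y_i]$. Hence we always have $\sup_hD_h\le\sqrt d\,g+\sqrt n\max|\xi_i|$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $C$ to the risk. From now on we work on $\Omega$.

*Conflicts are rare.* Say that $(h,h',t)$ is *in conflict* at $x$ if
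$$\min_{B_{h',t}(x)}f>u_{h,t}(x)+a\qquad\text{or}\qquad\max_{B_{h',t}(x)}f<l_{h,t}(x)-a.$$
If $x$ is in cell $(i,j)$, the first alternative implies $m_j-u_i>a$. The second is symmetric.

By Lemma 1(b) and (A.7), a conflict requires $S_\cap<8b^2$. By Lemma 1(c), Markov's inequality, (A.5), and (A.7),
$$\big|\{x:(h,h',t)\text{ is in conflict at }x\}\big|\le CL^2/S.\tag{A.8}$$

Let $T(x)$ be the least $t$ at which no triple $(h,h',t)$ is in conflict at $x$. Since $S_\cap\ge t^2/n$, there is no conflict at $t^*$, and so $T\le t^*$. Sum (A.8) over the at most $CL^{2d}$ pairs with $S_\cap<8b^2$, and apply (A.1). This gives, for each $t$,
$$t\,\big\|\mathbf 1\{T>t\}\big\|_p\le CL^{(2d+2)/p}\,b\,\Psi_p.$$
Now $T=1+\sum_{t<t^*}t\,\mathbf 1\{T>t\}$, and the sum has at most $CL$ terms. Therefore
$$\|T\|_p\le CL^{3/2+(2d+2)/p}\,\Psi_p.\tag{A.9}$$

*The function $T$ controls every view.* Fix $x$ and $h'\in\mathcal H$. Write $T=T(x)$ and $f^+=\max_{B_{h',T}(x)}f$. By Lemma 1(a) and the definition of $\Omega$, the value just after the projection onto $I_{h',T}(x)$ is at most $f^++(b+T)r_{h'}$.

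A later projection is onto some $I_{h,t}(x)$ with $t\ge T$. It can raise the value only to the lower endpoint of that interval. Because $(h,h',T)$ is not in conflict, this endpoint is at most
$$l_{h,T}(x)-Tr_h\le f^++T\max(r_h,r_{h'})-Tr_h\le f^++Tr_{h'}.$$
Thus $\hat f(x)\le f^++(b+T)r_{h'}$, and the corresponding lower bound is symmetric. By (A.2),
$$\sup_{h'\in\mathcal H}D_{h'}(x)\le(\sqrt d+1)\,T(x)+b.$$
Together with (A.9), this completes the proof. ∎

### A.4 Proof of Theorem 2

By scaling, take $\sigma=1$. To avoid logarithms, the errors caused by the different scales must be summable. The next lemma, also proved in Section A.5, makes this possible. Put $\delta_k=\exp(-k^{1/3})$.

*Lemma 2.* For all $k\ge k_0$, an absolute constant, there is a function $\psi_k$ with $|\psi_k|\le2^{k/8}$ that has the following property. For standard normal $\xi$, the mean $E\psi_k(\theta+\xi)$ is nonnegative for all $\theta$, is at most $\delta_k$ for $\theta\le0$, and is at least $1/2$ for $\theta\ge1$.

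Consider an average of $2^k$ independent values of $\psi_k$. By Hoeffding's inequality, it deviates from its mean by $\delta_k$ or more in a given direction with probability at most
$$\exp(-2^{3k/4}\delta_k^2/2)\le\exp(-2^{k/2}).\tag{A.10}$$
We have enlarged $k_0$ so that this holds, and so that $8\delta_k\le1$.

*The estimate.* For a dyadic interval $J$ with $|J|\ge1/n$, let $\bar Y_J$ be the average of the data in $J$, and let $\theta_J=E\bar Y_J$. Fix such an interval $I$. For each $k\ge0$ with $2^{-k}|I|\ge1/n$, let $\mathcal J_k$ be its partition into $2^k$ equal parts, and put $\tau_k=(2^{-k}n|I|)^{-1/2}$. Let $u_I$ be the largest of the following candidates:

(i) $\bar Y_I$;

(ii) $\max_{J\in\mathcal J_k}\bar Y_J-2k\tau_k$, for $k\ge1$;

(iii) for $k\ge k_0$, every $y\in\tau_k\mathbb Z$ such that
$$y\le\max_{J\in\mathcal J_k}\bar Y_J\qquad\text{and}\qquad2^{-k}\sum_{J\in\mathcal J_k}\psi_k\Big(\frac{\bar Y_J-y}{\tau_k}\Big)\ge2\delta_k.$$

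Put $l_I(Y)=-u_I(-Y)$, so that $l_I\le\bar Y_I\le u_I$. Start from the observation in the grid cell of $x$. Project it successively onto $[l_I,u_I]$, as $I$ runs through the dyadic intervals containing $x$ from shortest to longest. The final value is $\hat f(x)$.

*The statistic $u_I$ is rarely too large.* We claim that for all $q>0$ and $z>0$,
$$P\{u_I>\max_If+z\tau_0\}\le C_qz^{-q}.\tag{A.11}$$
Write $z_k=2^{-k/2}z$. Candidate (i) exceeds this level with probability at most $e^{-z^2/2}$. Candidate (ii) does so with probability at most $2^ke^{-2k^2}e^{-z_k^2/2}$.

For (iii), number the points of $\tau_k\mathbb Z$ above the level as $i=0,1,\dots$. By (A.10) and the normal tail bound, the $i$th point is a candidate with probability at most
$$\min\big\{\exp(-2^{k/2}),\ 2^ke^{-(z_k+i)^2/2}\big\}\le2^{k/2}\exp(-2^{k/2}/2)\,e^{-z_k^2/4}e^{-i^2/4}.$$
Since $e^{-z_k^2/4}\le C_q2^{kq/2}z^{-q}$, summing over $i$ and $k$ proves (A.11).

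*The statistic $u_I$ is rarely too small.* For $z\ge2$ and $k\ge1$, let
$$\pi_k(z)=2^{-k}\sum_{J\in\mathcal J_k}P\{\theta_J>u_I+z\tau_k\}.$$
We claim that, uniformly in $I$ and $f$,
$$\pi_k(z)\le e^{-z^2/8}\ \text{ if }k\le z/4,\qquad\pi_k(z)\le C\delta_k\ \text{ for all }k.\tag{A.12}$$
The first bound follows from (ii), since the event then requires $\theta_J-\bar Y_J>z\tau_k/2$.

For the second bound we may assume that $k\ge k_0$. Let $m=\lceil8\delta_k2^k\rceil$, and let $\theta_{(m)}$ be the $m$th largest of the $\theta_J$. Let $y$ be the largest point of $\tau_k\mathbb Z$ not exceeding $\theta_{(m)}-\tau_k$. At this $y$, the average in (iii) has mean at least $4\delta_k$. So $y$ is a candidate except with probability at most $\exp(-2^{k/2})+2^{-m}\le C\delta_k$.

When $y$ is a candidate, $u_I>\theta_{(m)}-2\tau_k$. Then at most $m-1\le8\delta_k2^k$ intervals $J$ have $\theta_J>u_I+z\tau_k$. This proves (A.12).

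*The visual error.* Let $J$ be the dyadic interval of length $h$ containing $x$. By the order of the projections,
$$\hat f(x)\ge\min\Big(l_J,\ \min_{I\supsetneq J}u_I\Big).$$
Suppose that $\hat f(x)<\min_Jf-zr_h$. Then either $l_J<\min_Jf-zr_h$, or $\theta_J>u_I+zr_h$ for some $I\supsetneq J$. If $|I|=2^kh$, then $r_h$ is the number $\tau_k$ associated with $I$.

Integrate over $x$, using (A.11) for $-Y$ and (A.12). For $z\ge2$ we obtain
$$\int_0^1P\{\hat f(x)<\min_Jf-zr_h\}\,dx\le C_qz^{-q}+\frac z4e^{-z^2/8}+C\sum_{k>z/4}\delta_k\le C_qz^{-q}.$$
The same bound holds for deviations above $\max_Jf$. By (A.2),
$$\int_0^1P\{D_h(x)>1+z\}\,dx\le C_qz^{-q}.$$
Taking $q=p+1$ and integrating the tail proves the theorem. ∎

### A.5 Proofs of the Lemmas

*Proof of Lemma 1.* For $\ell=1,2,4,\dots,N$, let $W_\ell$ be the set of probability vectors in $\mathbb R^N$ whose entries are at most $1/\ell$. These vectors have Euclidean norm at most $\ell^{-1/2}$. Let $w_\ell$ maximize $\min_i(Z'w)_i$ over $W_\ell$, taking the maximizer of least norm. Define
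$$u_i=\max\Big\{\max_\ell\big[(Z''w_\ell)_i-b\tau\ell^{-1/2}\big],\ \max_jZ''_{ij}-b\tau\Big\}.$$

For the analysis, order the columns so that $m_1\ge\dots\ge m_N$. Let $w^*_\ell\in W_\ell$ be uniform on the first $\ell$ columns. Consider the event that, for all $i$, $j$, and $\ell$,
$$|((Z'-\theta)w_\ell^*)_i|\le\frac{b\tau}{\sqrt\ell},\qquad|((Z''-\theta)w_\ell)_i|\le\frac{b\tau}{\sqrt\ell},\qquad|Z''_{ij}-\theta_{ij}|\le b\tau,$$
and that
$$\|Z'-\theta\|_{\mathrm{op}}\le\tau(\sqrt M+\sqrt N+b).$$
Each scalar inequality fails with probability at most $2e^{-b^2/2}$; for the second we use that $w_\ell$ is independent of $Z''$. The operator norm of an $M\times N$ standard Gaussian matrix exceeds $\sqrt M+\sqrt N+b$ with probability at most $e^{-b^2/2}$ (Davidson and Szarek 2001, thm. II.13). Since $e^{-b^2/2}\le n^{-6}$, the event has the stated probability.

On this event, (a) and (b) follow directly from the definition of $u_i$. For (c), the choice of $w_\ell$ gives, for every $i$,
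$$(Z'w_\ell)_i\ge\min_{i'}(Z'w^*_\ell)_{i'}\ge m_\ell-b\tau\ell^{-1/2}.$$
Also $u_i\ge(\theta w_\ell)_i-2b\tau\ell^{-1/2}$. Hence
$$m_\ell-u_i\le3b\tau\ell^{-1/2}+((Z'-\theta)w_\ell)_i.$$
Take Euclidean norms over $i$. The operator norm bound applies even though $w_\ell$ depends on $Z'$, and it gives
$$\ell\sum_i(m_\ell-u_i)_+^2\le\tau^2\big(3b\sqrt M+\sqrt M+\sqrt N+b\big)^2\le36b^2\tau^2\max(M,N).$$
There are at most $\ell$ columns with $\ell\le j<2\ell$, and each has $m_j\le m_\ell$. Summing over the at most $L+1$ values of $\ell$ and dividing by $MN$ proves (c). ∎

*Proof of Lemma 2.* Let $j=\lceil k^{1/3}\rceil$, and let $V$ have density proportional to $(\sin(4v)/(4v))^{2j}$. Its characteristic function $\chi$ is real and vanishes outside $[-8j,8j]$.

The function $H(\theta)=P(V\le\theta-1)$ is nonnegative and increasing, with $H(1)=1/2$. Since $\sin(4v)/(4v)\ge.95$ for $|v|\le1/8$,
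$$H(0)\le\frac{\int_1^\infty(4v)^{-2j}\,dv}{(.95)^{2j}/4}\le4(3.8)^{-2j}\le e^{-j}\le\delta_k.$$

By Fourier inversion,
$$H(\theta)=\frac12+\frac1\pi\int_0^{8j}\chi(s)\,\frac{\sin(s(\theta-1))}{s}\,ds.$$
Define $\psi_k$ by the same formula, with $\chi(s)$ replaced by $\chi(s)e^{s^2/2}$. Because $E\sin(s(v+\xi))=e^{-s^2/2}\sin(sv)$, we have $E\psi_k(\theta+\xi)=H(\theta)$. Finally,
$$|\psi_k-H|\le\frac1\pi\int_0^{8j}\frac{e^{s^2/2}-1}{s}\,ds\le\frac1{2\pi}\int_0^{8j}se^{s^2/2}\,ds\le e^{32j^2}.$$
Since $j^2=O(k^{2/3})$, it follows that $|\psi_k|\le2^{k/8}$ for all large $k$. ∎
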